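\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\large A Short Proof of Observer Convergence \\ for Finite-Dimensional Models of a Flexible Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
This note deals with the Luenberger observer of Zuyev and Kalosha for Galerkin models of an elastic beam carrying a rigid body. Their theorem states that the observation error tends to zero if the model is observable, its eigenvalues are positive, and the gain parameters are positive. A short proof is given under the same assumptions, for any finite number of modes and sensors. The error is measured by the $L^2$ norm of the output that it will produce in the future. This quantity is finite by the energy balance and is a norm by observability. Its square along a solution is the tail of a convergent integral, and so tends to zero. The norm is borrowed from infinite-dimensional systems theory. The proof uses no invariance principle, rank computation, or spectral criterion of stability. Exponential convergence follows by linearity.
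\end{abstract}

\section{Introduction}
Sensors on a vibrating structure record only a few combinations of its modal coordinates, and the remaining information has to be recovered by an observer~\cite{L1964}. For a hinged beam attached to a shaker, Zuyev and Kalosha~\cite{ZK2021} wrote down an explicit observer gain for Galerkin models of any order. They proved that the observer converges whenever the model is observable and its eigenvalues and gain parameters are positive. Infinite-dimensional versions were studied later in~\cite{ZK2023,ZK2024}.

The gain is chosen so that the energy of the error does not increase. The derivative of the energy is only semidefinite, however, and the task is to pass from this fact to convergence. In~\cite{ZK2021,ZK2023}, the passage is made by the Barbashin--Krasovskii--LaSalle principle. Two other standard methods apply. One locates the complex eigenvalues of the error system by an eigenvector test for the Lyapunov equation and then invokes the spectral criterion of stability, see~\cite[Chapter~3]{ZDG1996}. The other shows that a fixed fraction of the energy is lost on each time interval of a given length and iterates this estimate, see~\cite{H1989} and~\cite[Section~5.3.4]{T2023}.

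In the present note, the energy serves only to show that the output error is square integrable. The $L^2$ norm of the output error is then taken as the norm on the state space, and in this norm convergence is immediate. The only fact about finite-dimensional spaces needed to finish is that all their norms are equivalent.

This norm and its tail identity are known. The closest work is that of Haak and Ouhabaz~\cite[Proposition~5.1]{HO2011}, who use them for semigroups that are assumed to be admissible and exactly observable in infinite time. The consequence for strong stability is recorded by Mehrmann and Reis~\cite[Section~4.2]{MR2026}, with references to earlier sources. The idea of deducing stability of the state from the behavior of the output under an observability condition is much older, see Willems~\cite{W1971}. The contribution here is the observation that, for the observer of~\cite{ZK2021}, this device replaces the whole stability analysis and needs no separate observability estimate. No result of the cited works is used in the proof.

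The note is arranged as follows. Section~2 recalls the model. The theorem and its proof occupy section~3, and section~4 compares the proof with the earlier ones.

\section{Galerkin model of the beam}
Consider a hinged Euler--Bernoulli beam of length $l$ and linear density $\rho$, with a spring-mounted mass $m$ attached at $x=l_0$. Let $W_1,\dots,W_N$ be eigenfunctions of its free oscillations, let $\lambda_1,\dots,\lambda_N$ be the corresponding eigenvalues, and put
$$
\|W_j\|^2=\int_0^l\rho\, W_j^2(x)\,dx+mW_j^2(l_0)>0.
$$
For deflections of the form $\sum_{j=1}^N W_j(x)q_j(t)$, the model of~\cite{ZK2021} is
\begin{equation}\label{plant}
\dot z=Az+Bu,\quad y=Cz,\qquad z=(q_1,p_1,\dots,q_N,p_N)^T\in{\mathbb R}^{2N},
\end{equation}
with input $u\in{\mathbb R}^{k+1}$, output $y=(y_0,\dots,y_r)^T$, and
$$
A={\rm diag}(A_1,\dots,A_N),\quad
A_j=\begin{pmatrix}0&1\\-\lambda_j&0\end{pmatrix},\quad
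C=\begin{pmatrix}
c_{01}&0&\ldots&c_{0N}&0\\
\vdots&\vdots& &\vdots&\vdots\\
c_{r1}&0&\ldots&c_{rN}&0
\end{pmatrix}.
$$
The coefficients $c_{0j}=W_j(l_0)$ describe the displacement of the mass, and $c_{sj}=W_j''(l_s)$, $s=\overline{1,r}$, describe strain gauges at the points $l_s$. These values play no role below: $B$ may be any real matrix of the right size, the $c_{sj}$ any real numbers, and the $\|W_j\|$ any positive numbers.

\section{Convergence of the Luenberger observer}
As usual, system~\eqref{plant} is called {\em observable} if
\begin{equation}\label{obs}
\dot z(t)=Az(t)\ \text{ and }\ Cz(t)=0\ \text{ for all } t\ge0\quad\Longrightarrow\quad z(0)=0.
\end{equation}
Observability on a finite interval clearly implies~\eqref{obs}. So does Kalman's rank condition, since differentiating $Cz(t)\equiv0$ at $t=0$ gives $CA^nz(0)=0$ for all $n\ge0$. The following statement is Theorem~1 of~\cite{ZK2021}.

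\medskip
{\bf Theorem~1.}
{\em
Suppose that system~\eqref{plant} is observable and $\lambda_1,\dots,\lambda_N>0$. Take any $\gamma_0,\dots,\gamma_r>0$ and set
$$
F=\begin{pmatrix}
f_{10}&\ldots&f_{1r}\\
0&\ldots&0\\
\vdots& &\vdots\\
f_{N0}&\ldots&f_{Nr}\\
0&\ldots&0
\end{pmatrix},\qquad
f_{js}=\frac{\gamma_s c_{sj}}{\lambda_j\|W_j\|^2}.
$$
Then, for all $z(0),\bar z(0)\in{\mathbb R}^{2N}$ and $u\in L^\infty[0,\infty)$, the solutions of~\eqref{plant} and of the observer
\begin{equation}\label{observer}
\dot{\bar z}=(A-FC)\bar z+Bu+Fy
\end{equation}
satisfy $\|z(t)-\bar z(t)\|\to0$ as $t\to+\infty$.
}

\medskip
{\bf Proof.}
The error $e=z-\bar z=(\Delta_1,\delta_1,\dots,\Delta_N,\delta_N)^T$ solves
\begin{equation}\label{error}
\dot e=Ae-FCe.
\end{equation}
With $\eta_s=(Ce)_s=\sum_jc_{sj}\Delta_j$, this reads $\dot\Delta_j=\delta_j-\sum_sf_{js}\eta_s$, $\dot\delta_j=-\lambda_j\Delta_j$. Hence, as in~\cite{ZK2021}, the energy $V=\frac12\sum_j\|W_j\|^2(\lambda_j\Delta_j^2+\delta_j^2)$ satisfies
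\begin{equation}\label{energy}
\dot V=-\sum_{s=0}^r\sum_{j=1}^N\|W_j\|^2\lambda_jf_{js}\Delta_j\eta_s=-\sum_{s=0}^r\gamma_s\eta_s^2.
\end{equation}
Since $V\ge0$ and all $\gamma_s>0$, integration shows that $Ce\in L^2(0,\infty)$ for every solution of~\eqref{error}.

For $v\in{\mathbb R}^{2N}$, let $e_v$ be the solution of~\eqref{error} with $e_v(0)=v$, and put
$$
\|v\|_*=\|Ce_v\|_{L^2(0,\infty)}.
$$
The map $v\mapsto Ce_v$ is linear. It is also injective: if $Ce_v\equiv0$, then~\eqref{error} becomes $\dot e_v=Ae_v$, and $v=0$ by~\eqref{obs}. Thus $\|\cdot\|_*$ is a norm on ${\mathbb R}^{2N}$.

The solution starting from $e(t)$ is $\tau\mapsto e(t+\tau)$, so
$$
\|e(t)\|_*^2=\int_t^\infty\|Ce(\tau)\|^2\,d\tau\to0\quad\text{as }t\to+\infty.
$$
All norms on ${\mathbb R}^{2N}$ are equivalent, and therefore $\|e(t)\|\to0$.
$\square$

\medskip
{\em Remark.} The convergence is exponential, as noted in~\cite{ZK2021}. Indeed, by Theorem~1, each column of $S(t)=\exp(t(A-FC))$ tends to zero, so the operator norm satisfies $\|S(T)\|\le\frac12$ for some $T>0$. Let $M=\max_{0\le\tau\le T}\|S(\tau)\|$. Writing $t=nT+\tau$ with an integer $n\ge0$ and $0\le\tau<T$, we get
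$$
\|e(t)\|\le M\,2^{-n}\|e(0)\|\le 2M\,2^{-t/T}\|e(0)\|.
$$
The constants $M$ and $T$ do not depend on the input or on the initial data.

\section{Comparison with earlier proofs}
All the proofs mentioned in section~1 share two steps with the one above: the identity~\eqref{energy}, and the remark that the correction $FCe$ disappears when $Ce$ vanishes. They differ in what else they require.

The proof in~\cite{ZK2021} applies Lyapunov's stability theorem, describes the trajectories in the set $\{\dot V=0\}$ by means of Kalman's rank condition, and concludes by the Barbashin--Krasovskii theorem. The last theorem contains the main work, namely the existence and invariance of limit sets of bounded trajectories.

The eigenvector method is the shortest of the earlier proofs. Write $2V=e^TPe$ and $\Gamma={\rm diag}(\gamma_0,\dots,\gamma_r)$. For a complex eigenpair $(\mu,v)$ of $A-FC$, identity~\eqref{energy} yields $({\rm Re}\,\mu)\,v^*Pv=-(Cv)^*\Gamma Cv$. If ${\rm Re}\,\mu\ge0$, then $Cv=0$ and $Av=\mu v$, which the Hautus observability test excludes. This locates the spectrum, but the decay of solutions still has to be deduced from it. Since $A-FC$ need not be diagonalizable, that step rests on a Jordan or Schur form, or on a comparable tool, and so also on the fundamental theorem of algebra. If the spectral criterion is quoted without proof, this argument is about as long as ours. The gain in section~3 is that no stability theorem has to be quoted or proved, and everything takes place over the reals.

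The iteration method first establishes an observability inequality on a finite interval. It then transfers the inequality from the free system to the corrected one, derives a strict contraction of the energy, and iterates. In section~3, no interval or constant is chosen, and only the uniqueness property~\eqref{obs} is carried over to the corrected system.

\section{Conclusions}
For an observable Galerkin model with positive eigenvalues and positive gain parameters, the convergence of the observer~\eqref{observer} follows from one energy identity, the definition of observability, and the equivalence of norms on ${\mathbb R}^{2N}$. Finite dimension is essential for the last step. The argument gives no decay rate that is uniform in $N$, and no claim is made here about the infinite-dimensional observers of~\cite{ZK2023,ZK2024}.

\end{document}
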